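\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\htheta}{\widehat\theta}
\newcommand{\ttheta}{\widetilde\theta}
\newcommand{\btheta}{\bar\theta}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\CV}{\mathrm{CV}}

\begin{document}
\title{Anchored Cross-Validation:\\ Leaving One Out Exactly at the Cost of an Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative approximate cross-validation (IACV) tracks all $n$ leave-one-out runs of gradient descent with error $O(1/n^2)$. Its $i$th model nevertheless depends on the $i$th data point, so the assumption-free guarantees of leave-one-out methods are lost. We ask whether this dependence can be removed without giving up speed or accuracy. We show that it can, by moving the point at which IACV expands the gradient to a random nearby \emph{anchor}. The resulting models are the exact leave-one-out fits of one symmetric algorithm, and the jackknife+ built from them is valid for every data distribution. Under the conditions used to analyze IACV, they cost a constant multiple of IACV in expectation and stay within $O(p\log n/n^2)$ of the leave-one-out gradient descent iterates at all times, where $p$ is the dimension. We also prove that the factor $p$ is necessary for every black-box method that removes the dependence.
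\end{abstract}

\section{Introduction}

Leave-one-out cross-validation (CV) evaluates each of $n$ models on a data point that the model has never seen. This construction gives guarantees that need no regularity conditions. The CV loss is unbiased for the expected risk at sample size $n-1$, and the jackknife+ \cite{BCRT} turns the $n$ models into a prediction interval with distribution-free coverage. Because $n$ fits are expensive, they are often replaced by expansions around the full-data fit \cite{Beirami,Giordano,RM,Wilson}. This paper studies whether such shortcuts can keep the guarantees.

\paragraph{Background: iterative approximate CV}
Let $\Z=\{Z_i\}_{i=1}^n$ be the data, let $\Z_{-i}$ omit $Z_i$, and put $\Z_{-0}=\Z$. For a dataset $\W$, consider minimizing $g(\W;\theta)+h(\theta)$ over $\theta\in\R^p$, where
\[
g(\W;\theta)=\sum_{Z\in\W}\ell(Z;\theta)+g_0(\theta).
\]
The loss $\ell$ and the penalty $g_0$ are twice differentiable in $\theta$, and $h$ is closed, proper and convex. Given step sizes $\alpha_t>0$, write $\prox_t(x)=\arg\min_\theta\{\|\theta-x\|^2/(2\alpha_t)+h(\theta)\}$. A step from $x$, with the gradient expanded at a point $a$, is
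\begin{equation}\label{eq:step}
T_t(\W;x,a)=\prox_t\Big(x-\alpha_t\big\{\nabla g(\W;a)+\nabla^2g(\W;a)(x-a)\big\}\Big).
\end{equation}
Taking $a=x$ gives proximal gradient descent (ProxGD), or gradient descent (GD) if $h\equiv0$. Denote its iterates on $\Z_{-i}$ by $\htheta^{(t)}_{-i}$, and let $\htheta^{(t)}=\htheta^{(t)}_{-0}$. The IACV method of Luo, Ren and Barber \cite{LRB} is
\[
\ttheta^{(t)}_{-i}=T_t\big(\Z_{-i};\,\ttheta^{(t-1)}_{-i},\,\htheta^{(t-1)}\big).
\]
All $n$ runs share one expansion point, so one pass through the data serves them all. Under curvature and smoothness conditions, $\|\ttheta^{(t)}_{-i}-\htheta^{(t)}_{-i}\|=O(1/n^2)$ for every $t$, while the effect being estimated, $\htheta^{(t)}_{-i}-\htheta^{(t)}$, is of order $1/n$.

\paragraph{The challenge: the point is not left out}
The shared expansion point was trained on $Z_i$, and therefore $\ttheta^{(t)}_{-i}$ depends on $Z_i$. The consequences can be large. In Proposition~\ref{prop:fail}, the jackknife+ built from IACV covers with probability below $0.77$, however high the nominal level. The obvious repair is to expand each run at its own iterate, but that is exact retraining. This leads to our question:
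\begin{quote}
Can $n$ leave-one-out models share almost all of their computation and be accurate to second order, while the $i$th model does not depend on $Z_i$ at all?
\end{quote}

\paragraph{Our contribution: anchored CV}
We answer yes, and determine the price up to a logarithm. We draw a random partition of $\R^p$ independently of the data, and let each run expand at the center of the cell that contains its own iterate. No run consults another, yet they share work because they fall into the same few cells. Cells of radius $\Delta$ perturb the iterates by only $O(\Delta^2)$. We prove the following.
\begin{itemize}
\item The output is the exact leave-one-out CV of a symmetric algorithm, with no conditions on curvature or on the data (Theorem~\ref{thm:exact}).
\item Under the conditions of \cite{LRB}, an expected $k$ passes per iteration give error $O(p\log n/(n\log k)^2)$ at all times (Theorem~\ref{thm:upper}). Here $k$ can be any constant above $1$. For generalized linear models there is also a bound without the factor $p$ (Theorem~\ref{thm:glm}).
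\item If $\log k\lesssim p\le n/k$, every black-box method that makes $k\ge2$ queries per data point and really leaves one out has worst-case error $\Omega(p/(n^2\log k))$ (Theorem~\ref{thm:lower}). On the same problems IACV has error $O(1/n^2)$.
\end{itemize}

\subsection{Additional Related Literature}

Analyses of approximate CV, from \cite{Beirami,Giordano,RM,Wilson,LRB} to the sharp bounds of \cite{RH}, control the numerical error and leave the dependence on $Z_i$ in place. Cong and Liu \cite{CL} prove asymptotic coverage for the jackknife+ with Newton-step models, assuming Gaussian covariates and strong convexity. Other methods obtain finite-sample coverage by widening the prediction set according to a known error bound \cite{Ndiaye,RCL}. The tournament correction of \cite{BZB} gives distribution-free guarantees for approximations of full conformal prediction. Its deletion and one-step versions start from models trained without $Z_i$, which are the objects we compute.

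The closest earlier ideas come from exact machine unlearning. Ginart et al.\ \cite{Ginart} randomly quantize the iterates of $k$-means so that a deletion rarely changes them. Ullah et al.\ \cite{Ullah} extend this principle to convex risk minimization. With a budget of $k$ retrainings for $n$ deletions, their excess-risk bound is of order $\min\{k^{-1/2},(\sqrt p/k)^{4/5}\}$, which does not decrease with $n$. These methods save work by leaving the \emph{model} unchanged, which erases the effect that CV is meant to measure. We round only the expansion point, and so retain that effect. Certified unlearning \cite{Guo,Sekhari} masks the error of a Newton step with noise. It gives approximate independence, provided that the assumed smoothness constants are correct.

Our partition is the ball carving of Charikar et al.\ \cite{CCGGP}, and we sample it with the coverage method of Karp, Luby and Madras \cite{KLM}. The inner-product statistic in our lower bound comes from tracing attacks \cite{DSSUV}.

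\section{Anchored CV}

\subsection{Framework}

Norms are Euclidean or operator norms, $B(x,\Delta)$ is a closed ball, $[n]=\{1,\dots,n\}$, and $c,C>0$ denote universal constants. The starting point $\theta^{(0)}$ and the step sizes are fixed in advance and are common to all runs. We call a randomized method \emph{leak-free} if, for each $i$, the law of its $i$th model is unchanged when $Z_i$ is replaced by any other point.

For models $\theta_{-1},\dots,\theta_{-n}$, let $\CV(\{\theta_{-i}\})=n^{-1}\sum_i\ell(Z_i;\theta_{-i})$. When $Z_i=(X_i,Y_i)$ and $\mu(x;\theta)$ is a predictor, put $R_i=|Y_i-\mu(X_i;\theta_{-i})|$. The jackknife+ interval $\widehat C_\delta(x)$ runs from the $\lfloor\delta(n+1)\rfloor$th smallest value of $\mu(x;\theta_{-i})-R_i$ to the $\lceil(1-\delta)(n+1)\rceil$th smallest value of $\mu(x;\theta_{-i})+R_i$. Theorem~1 of \cite{BCRT} states that
\begin{equation}\label{eq:cover}
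\PP\{Y_{n+1}\in\widehat C_\delta(X_{n+1})\}\ge1-2\delta
\end{equation}
whenever $Z_1,\dots,Z_{n+1}$ are i.i.d.\ and $\theta_{-i}=\mathcal A(\Z_{-i})$ for one algorithm $\mathcal A$ that is symmetric in its inputs. IACV does not inherit this property, even for a linear model with a convex loss.

\begin{proposition}\label{prop:fail}
Let $p=n$, let $X$ be uniform on the standard basis of $\R^p$, and let $Y$ be an independent uniform sign. Take $\mu(x;\theta)=x^\top\theta$, $\ell(Z;\theta)=\cosh(Y-X^\top\theta)$, $g_0=h=0$, $\theta^{(0)}=0$ and $\alpha_t=1/(4n)$. Fix any $\delta\in(0,1/2)$. For all large $n$ and all $t\ge t_0(n)$, the jackknife+ built from $\{\ttheta^{(t)}_{-i}\}$ has coverage below $0.77$.
\end{proposition}

All proofs are in Appendix~\ref{app}.

\subsection{Estimation Procedure}

Fix a radius $\Delta>0$ in advance. Consider a unit-rate Poisson process on $\R^p\times(0,\infty)$, viewed as locations that arrive over time. The \emph{anchor} $Q(x)$ of a point $x$ is the first location to arrive in $B(x,\Delta)$. It is uniform on that ball, and nearby points tend to have the same anchor. Let $\xi=(Q_1,Q_2,\dots)$ be independent copies of $Q$, independent of the data. \emph{Anchored descent} on a dataset $\W$ is defined by $\mathcal A_0(\W;\xi)=\theta^{(0)}$ and
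\begin{equation}\label{eq:anchored}
\mathcal A_t(\W;\xi)=T_t\big(\W;x,Q_t(x)\big),\qquad\text{where } x=\mathcal A_{t-1}(\W;\xi).
\end{equation}

\emph{Anchored CV} runs \eqref{eq:anchored} on $\Z_{-0},\dots,\Z_{-n}$ together, generating only the anchors that are used. It starts from $\btheta^{(0)}_{-i}=\theta^{(0)}$. At iteration $t$, set $x_i=\btheta^{(t-1)}_{-i}$ and $U=\{0,\dots,n\}$, and repeat the following round until $U$ is empty.
\begin{enumerate}
\item \emph{Draw an anchor.} Pick $i$ uniformly from $U$ and $a$ uniformly from $B(x_i,\Delta)$. Draw indices $j$ uniformly from $U$, with replacement, until $a\in B(x_j,\Delta)$. Accept $a$ if this $j$ equals $i$, and otherwise restart this step.
\item \emph{Make one pass.} Compute $\nabla g(\Z;a)$ and $\nabla^2g(\Z;a)$.
\item \emph{Update.} For every $l\in U$ with $a\in B(x_l,\Delta)$, set $\btheta^{(t)}_{-l}=T_t(\Z_{-l};x_l,a)$ and remove $l$ from $U$. For $l\ge1$, the required derivatives are obtained by subtracting the contribution of $Z_l$.
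\end{enumerate}
Let $N_t$ be the number of rounds. When $N_t=1$, the iteration is an IACV step with a slightly displaced expansion point.

\begin{theorem}[Exactness]\label{thm:exact}
For every dataset and every $\Delta>0$, the array $(\btheta^{(t)}_{-i})_{i,t}$ has the same joint law as $(\mathcal A_t(\Z_{-i};\xi))_{i,t}$. In particular, anchored CV is leak-free. If the data are i.i.d., then for each fixed $t$ the jackknife+ built from $\{\btheta^{(t)}_{-i}\}_{i=1}^n$ satisfies \eqref{eq:cover}, and
\[
\E\,\CV(\{\btheta^{(t)}_{-i}\})=\E\,\ell\big(Z_n;\mathcal A_t(\Z_{-n};\xi)\big)
\]
whenever the right side exists.
\end{theorem}

\section{Computation and Memory Complexity}

Following \cite{LRB}, let $A_p$, $B_p$ and $D_p$ be the costs of one loss gradient, one loss Hessian and one proximal map. Step~1 ends exactly when a drawn index $j$ equals the current $i$. Each draw does so with probability $1/|U|$, so the step takes $|U|$ draws and $O(np)$ operations in expectation. If $\E N_t\le k$, the orders of the expected costs per iteration are as follows.
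\begin{center}
\begin{tabular}{l|l|c}
 & Cost & Leak-free\\\hline
Exact leave-one-out & $n^2A_p+nD_p+np$ & yes\\
IACV & $n(A_p+B_p)+nD_p+np^2$ & no\\
Anchored CV & $kn(A_p+B_p+p)+nD_p+np^2$ & yes
\end{tabular}
\end{center}
Anchors are processed one at a time, so $O(np+p^2)$ memory suffices. With $A_p\asymp p$ and $B_p\asymp p^2$, anchored CV is cheaper than retraining when $kp\ll n$.

It remains to control $N_t$. The standard guarantee for ball carving separates two points at distance $u$ with probability $O(u\sqrt p/\Delta)$. A union bound over $n$ runs with $u\asymp1/n$ would then require a radius that does not shrink with $n$. The next lemma treats all runs at once. Define
\[
L=\min\{p,\ 2\log(2n+2)\}.
\]

\begin{lemma}[Number of anchors]\label{lem:count}
Suppose $x_0,\dots,x_n$ lie within distance $u$ of a common point, where $0<u\le\frac\Delta2\sqrt{L/p}$. Let $q=\exp(-3u\sqrt{pL}/\Delta)$. Then the number $N$ of rounds satisfies $\PP(N=1)\ge q$ and $\E N\le1/q$.
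\end{lemma}

\section{Accuracy Guarantees for Anchored CV}

\subsection{Guarantees for GD and ProxGD}

In this section the data are fixed. We use Assumptions 1--3 of \cite{LRB}, with a single gradient bound and with the full dataset ($i=0$) included.

\begin{assumption}\label{a1}
For $t\ge1$ and $0\le i\le n$, the eigenvalues of $\nabla^2g(\Z_{-i};\htheta^{(t-1)})$ lie in $[n\lambda_0,n\lambda_1]$, where $\lambda_0>0$.
\end{assumption}
\begin{assumption}\label{a2}
There is $\eta>0$ such that $\|\nabla\ell(Z_i;\htheta^{(t-1)})\|\le\eta$ for $t\ge1$ and $i\in[n]$.
\end{assumption}
\begin{assumption}\label{a3}
There is $\gamma>0$ such that $\nabla^2g(\Z_{-i};\cdot)$ is $n\gamma$-Lipschitz for $0\le i\le n$.
\end{assumption}

\begin{theorem}[Approximation error and cost]\label{thm:upper}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\alpha_t\le1/(n\lambda_1)$. Let $1<k\le e^L$, and suppose
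\[
\Delta=\frac{12\eta\sqrt{pL}}{\lambda_0n\log k},\qquad n\ge\frac{72\gamma\eta\,pL}{\lambda_0^2\log^2k}.
\]
Then $\E N_t\le k$ for every $t$. Moreover, with probability one, for all $t\ge1$ and $0\le i\le n$,
\[
\|\btheta^{(t)}_{-i}-\htheta^{(t)}_{-i}\|\le\varepsilon:=\frac{144\gamma\eta^2}{\lambda_0^3}\cdot\frac{pL}{n^2\log^2k}.
\]
\end{theorem}

For fixed $p$ and $k$, this is the $O(1/n^2)$ rate of IACV. If the losses are $\eta'$-Lipschitz, the anchored CV loss is within $\eta'\varepsilon$ of the exact CV loss of ProxGD. If $\mu(x;\cdot)$ is $M$-Lipschitz for all $x$, the endpoints of the two jackknife+ intervals differ by at most $2M\varepsilon$.

The assumptions affect only speed and closeness to ProxGD. If they fail, or if $\Delta$ is chosen badly, Theorem~\ref{thm:exact} still applies. The constants also need not be known. The choice $\Delta=\sqrt{pL}\,(\log n)/n$ corresponds to $\log k=12\eta/(\lambda_0\log n)$. With $p$ and the constants fixed, it gives $\E N_t\to1$ and error $O(\log^2n/n^2)$.

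\subsection{Guarantees for Generalized Linear Models}

An anchor is displaced in a uniformly random direction. A loss that depends on one linear functional of $\theta$ sees only a small part of that displacement.

\begin{theorem}[Approximation error for generalized linear models]\label{thm:glm}
In the setting of Theorem~\ref{thm:upper}, let $\ell(Z;\theta)=\phi(Y,X^\top\theta)$ with $|\partial_2^3\phi|\le\phi_3$, and let $g_0$ be quadratic. Put $\Gamma=\phi_3\,n^{-1}\sum_j\|X_j\|^3$. Then, for all $t$ and $i$,
\[
\E\|\btheta^{(t)}_{-i}-\htheta^{(t)}_{-i}\|\le\frac{144\Gamma\eta^2}{\lambda_0^3}\cdot\frac{L}{n^2\log^2k}.
\]
\end{theorem}

This form includes logistic regression with a ridge or $\ell_1$ penalty. The quantity $\Gamma$ is the usual norm-based value of $\gamma$, and relative to the IACV bound with that value we lose only $O(\log n)$. For well-spread covariates the best $\gamma$ can be much smaller than $\Gamma$, so neither theorem implies the other.

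\section{A Lower Bound for Leak-Free Methods}

We now show that the factor $p$ in Theorem~\ref{thm:upper} is not specific to anchoring. Identify a dataset with an $n$-tuple of $C^\infty$ losses $\ell_1,\dots,\ell_n$ on $\R^p$. A \emph{black-box method} makes adaptive, possibly random queries $(j,\theta)$, each of which returns the derivatives of all orders of $\ell_j$ at $\theta$. After finitely many queries it outputs $\check\theta_{-1},\dots,\check\theta_{-n}$. Other computation is free.

Take $g_0=h=0$, $\theta^{(0)}=0$ and $\alpha_t=1/(2n)$. Let $\mathcal C$ be the class of datasets satisfying Assumptions \ref{a1}--\ref{a3} with $(\lambda_0,\lambda_1,\gamma,\eta)=(\frac12,2,\frac12,10)$. The lower bound already holds at the second iteration, and under a much weaker requirement than being leak-free.

\begin{theorem}[The price of leaving one out]\label{thm:lower}
Let $1\le k\le K$. Suppose a black-box method has the following properties.
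\begin{enumerate}
\item[(a)] For any two datasets that differ only in $\ell_i$, the two laws of $\check\theta_{-i}$ are within total variation distance $1/2$.
\item[(b)] On every dataset in $\mathcal C$, the expected number of queries is at most $nk$ in total and at most $K$ for each loss.
\end{enumerate}
If $\min\{p/\log(2K),\,n/k\}\ge C$, then
\[
\sup_{\mathcal C}\ \E\,\frac1n\sum_{i=1}^n\|\check\theta_{-i}-\htheta^{(2)}_{-i}\|\ \ge\ \frac c{n^2}\min\Big\{\frac p{\log(2K)},\ \frac nk\Big\}.
\]
\end{theorem}

If only the total number of queries is limited, one may take $K=nk$. To compare with Theorem~\ref{thm:upper}, allow an expected $k\ge4$ queries per loss, and suppose $C\log k\le p\le cn/\max\{k,\log n\}$. Let $\mathrm{Err}^*$ be the smallest worst-case error of a leak-free method. Applying Theorem~\ref{thm:upper} with $k/2$ to each of the two iterations gives
\begin{equation}\label{eq:minimax}
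\frac{c\,p}{n^2\log k}\ \le\ \mathrm{Err}^*\ \le\ \frac{C\,p\log n}{n^2\log^2k}.
\end{equation}
The two sides differ by $O(\log n)$, and by a constant when $k$ is a fixed power of $n$. In contrast, IACV has error $O(1/n^2)$ on $\mathcal C$ with two queries per loss \cite[Theorem 1]{LRB}.

Property (a) is imposed on all smooth datasets, as an assumption-free guarantee requires, and the proof uses this. The theorem does not cover methods whose independence claim holds only on $\mathcal C$.

The idea of the proof is that a query point useful to many runs must be correlated with most of their held-out points. Two different values of $Z_i$ therefore lead to queries on opposite sides of a hyperplane. A loss that behaves differently on the two sides then forces the output to reveal which value was present.

\section{Conclusion and Discussions}

Rounding the expansion point turns IACV into the exact leave-one-out CV of a nearby algorithm. This restores unbiasedness and jackknife+ coverage at a constant multiple of the expected cost. The worst-case error grows by a factor of the dimension, and up to a logarithm no black-box method does better.

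Several questions remain. We have not closed the logarithmic gap in \eqref{eq:minimax}. Anchoring can also be applied to stochastic gradient steps, but our cost and accuracy bounds cover only full batches. Finally, we have not optimized the constants or tested the method numerically.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of coverage and exactness results}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
The objective separates over coordinates. Consider a coordinate that holds training labels $y_1,\dots,y_s$, with $s\ge1$. Its objective is
\[
f(x)=\sum_l\cosh(x-y_l)=A\cosh(x-x^*),\qquad x^*=\frac12\log\frac{\sum_le^{y_l}}{\sum_le^{-y_l}}\in[-1,1],
\]
for some $A>0$. We have $x^*=\pm1$ exactly when all the labels equal $\pm1$. On $[-1,1]$ we have $1\le f''<4n$, so this coordinate of GD converges monotonically to $x^*$.

By induction, $\ttheta^{(t)}_{-i}$ agrees with $\htheta^{(t)}$ outside the coordinate of $X_i$. If $Z_i$ is alone in its coordinate, that coordinate of $\ttheta^{(t)}_{-i}$ stays at $0$, and $R_i=1$. Otherwise it follows a scalar affine recursion with convergent coefficients and slope in $(0,1-1/(4n)]$. It therefore converges to the fixed point of the limiting recursion, which is $x^*-\tanh(x^*-x^*_{-i})$, where $x^*_{-i}$ is the minimizer without $Z_i$. This limit either equals $x^*$ or lies strictly between $x^*$ and $x^*_{-i}$. Since $x^*\ne-Y_i$, it lies in $[-1,1]\setminus\{-Y_i\}$. Hence $\lim_tR_i<2$ for every $i$.

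Let $G$ be the event that the coordinate of $X_{n+1}$ holds between $1$ and $\sqrt n$ training points, all with label $-Y_{n+1}$. The expected number of points in that coordinate is $1$, so
\[
\PP(G)\ge\Big(1-\frac1{2n}\Big)^n-\Big(1-\frac1n\Big)^n-\frac1{\sqrt n}\ \longrightarrow\ e^{-1/2}-e^{-1}>0.23.
\]
Suppose $G$ holds and $Y_{n+1}=1$; the other sign is symmetric. For at least $n-\sqrt n$ indices $i$ we have $X_{n+1}^\top\ttheta^{(t)}_{-i}\to-1$, and so $X_{n+1}^\top\ttheta^{(t)}_{-i}+R_i<1$ for large $t$. Once $n-\sqrt n\ge\lceil(1-\delta)(n+1)\rceil$, the upper endpoint of the interval is below $Y_{n+1}$. The sample space is finite, so a single $t_0(n)$ works on all of $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $x_0,\dots,x_n$ and write $B_i=B(x_i,\Delta)$. In Step~1, a proposal $a$ has density proportional to $\nu(a)=\#\{l\in U:a\in B_l\}$. The final index $j$ is uniform on these $\nu(a)$ indices, one of which is $i$. The proposal is thus accepted with probability $1/\nu(a)$, and the accepted point is uniform on $\bigcup_{l\in U}B_l$.

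Now reveal the Poisson process in time order, and let $U$ be the set of indices whose balls have received no point. By the strong Markov property, the next arrival in $\bigcup_{l\in U}B_l$ is uniform on that union, given the past. It equals $Q(x_l)$ for exactly those $l\in U$ whose balls contain it. The rounds therefore reproduce the joint law of $(Q(x_0),\dots,Q(x_n))$. Since $Q_t$ is independent of the iterates before time $t$, induction on $t$ proves the first claim.

Given $\xi$, the map $\W\mapsto\mathcal A_t(\W;\xi)$ is a deterministic symmetric algorithm, and the data remain i.i.d. The other claims follow by conditioning on $\xi$ and using \eqref{eq:cover} and exchangeability.
\end{proof}

\subsection{Proofs of cost and error bounds}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Rescale and translate so that $\Delta=1$ and $\|x_i\|\le u\le1/2$. Each anchor is uniform on a set that contains $\bigcap_iB_i$ and is contained in $\bigcup_iB_i$. If it falls in the intersection, the procedure ends. It is therefore enough to show that $\vol(\bigcap_iB_i)/\vol(\bigcup_iB_i)\ge q$.

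\textbf{Step 1.} Let $V$ be uniform on the unit sphere, and let $M=\max_i|\langle x_i,V\rangle|$. We claim that
\begin{equation}\label{eq:M}
\E e^{pM}\le e^{u\sqrt{pL}},\qquad p\,\E M\le u\sqrt{pL}.
\end{equation}
The second bound follows from the first by Jensen's inequality. If $L=p$, the first holds because $M\le u$. Otherwise $2n+2=e^{L/2}$. The even moments of a coordinate of $V$ are at most those of $N(0,1/p)$, so $\E e^{sM}\le\exp(L/2+s^2u^2/(2p))$ for $s>0$. Take $s=\sqrt{pL}/u$, which is at least $p$. Then $\E e^{pM}\le(\E e^{sM})^{p/s}\le e^{pL/s}$, which proves \eqref{eq:M}.

\textbf{Step 2.} The ray from the origin in direction $V$ leaves $B_i$ at distance
\[
\rho_i=\langle x_i,V\rangle+\sqrt{\langle x_i,V\rangle^2+1-\|x_i\|^2}.
\]
Put $b=\sqrt{1-u^2}\ge\sqrt3/2$. The function $y\mapsto y+\sqrt{y^2+1}=e^{\operatorname{arsinh}y}$ is increasing, and $|\operatorname{arsinh}y|\le|y|$. It follows that $b\,e^{-M/b}\le\rho_i\le e^M$ for all $i$. Polar coordinates, \eqref{eq:M} and Jensen's inequality now give
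\[
\frac{\vol(\bigcup_iB_i)}{\vol(\bigcap_iB_i)}=\frac{\E\max_i\rho_i^p}{\E\min_i\rho_i^p}\le b^{-p}\exp\Big\{\Big(1+\frac2{\sqrt3}\Big)u\sqrt{pL}\Big\}.
\]
Finally, $b^{-p}\le e^{2pu^2/3}\le e^{u\sqrt{pL}/3}$, and $1+2/\sqrt3+1/3<3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The error bound adapts the contraction argument of \cite{LRB}. Put $r=2\eta/(\lambda_0n)$ and $\beta_t=\alpha_tn\lambda_0/2\le1/2$, and note that $\varepsilon=\gamma\Delta^2/\lambda_0$. The condition on $n$ says that $\varepsilon\le r$. Since $\log^2k\le pL$, it also gives $2r\le\lambda_0/(2\gamma)$.

On $B(\htheta^{(t-1)},2r)$, Assumptions \ref{a1} and \ref{a3} place the eigenvalues of $I-\alpha_t\nabla^2g(\Z_{-i};\cdot)$ in $[-\beta_t,1-\beta_t]$. The proximal map is nonexpansive, so the exact update $x\mapsto T_t(\Z_{-i};x,x)$ is $(1-\beta_t)$-Lipschitz on this ball.

\textbf{Step 1.} Let $e_t=\|\btheta^{(t)}_{-i}-\htheta^{(t)}_{-i}\|$. We show by induction that $\|\htheta^{(t)}_{-i}-\htheta^{(t)}\|\le r$ and $e_t\le\varepsilon$. Both hold at $t=0$. If they hold at $t-1$, then $\htheta^{(t-1)}_{-i}$ and $x=\btheta^{(t-1)}_{-i}$ lie in the ball above. By Assumption~\ref{a2},
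\[
\|\htheta^{(t)}_{-i}-\htheta^{(t)}\|\le(1-\beta_t)r+\alpha_t\eta=r.
\]
Let $a$ be the anchor of $x$. Comparing $T_t(\Z_{-i};x,a)$ with $T_t(\Z_{-i};x,x)$ gives
\begin{equation}\label{eq:rec}
e_t\le(1-\beta_t)e_{t-1}+\alpha_t\big\|\nabla g(\Z_{-i};x)-\nabla g(\Z_{-i};a)-\nabla^2g(\Z_{-i};a)(x-a)\big\|.
\end{equation}
By Assumption~\ref{a3}, the last term is at most $\alpha_tn\gamma\Delta^2/2=\beta_t\varepsilon$. Hence $e_t\le\varepsilon$.

\textbf{Step 2.} By Step~1, all $n+1$ points $\btheta^{(t-1)}_{-i}$ lie within $u=2r$ of $\htheta^{(t-1)}$. Moreover,
\[
\frac u\Delta=\frac{\log k}{3\sqrt{pL}}\le\frac13\sqrt{L/p}.
\]
Lemma~\ref{lem:count}, applied conditionally on the past, gives $\E N_t\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
The norm in \eqref{eq:rec} is now at most $\frac{\phi_3}2\sum_j\|X_j\|\langle X_j,x-a\rangle^2$. Given the past, $x-a$ is uniform on $B(0,\Delta)$, so its second-moment matrix is $\Delta^2I/(p+2)$. Therefore
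\[
\E e_t\le(1-\beta_t)\,\E e_{t-1}+\beta_t\,\frac{\Gamma\Delta^2}{\lambda_0(p+2)}.
\]
By induction, $\E e_t\le\Gamma\Delta^2/(\lambda_0(p+2))$. Substituting the value of $\Delta$ finishes the proof.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\epsilon$ be the supremum in the statement. For a small universal constant $c_0\le1$, set
\[
d^2=c_0\min\Big\{\frac p{\log(2K)},\frac nk\Big\},\qquad\alpha=\frac1{2n},\qquad\rho=\alpha d.
\]
We take $C\ge64/c_0$, so that $8\le d\le\sqrt n$. In particular, $n\ge64$, $\rho\le1/2$ and $n\rho^2\le1$.

\textbf{Step 1: the datasets.} Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Let $\psi(x)=\kappa x_1\chi(\|x\|^2)$. The operator norms of the first three derivatives of $x_1\chi(\|x\|^2)$ are bounded independently of $p$. We choose a universal $\kappa>0$ so that those of $\psi$ are at most $1/2$. The bump
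\[
b_w(\theta)=n\rho^3\,\psi\big((\theta-w)/\rho\big)
\]
vanishes outside $B(w,\rho)$ and has gradient $\kappa n\rho^2\mathbf e_1$ on $B(w,\rho/2)$, where $\mathbf e_1$ is the first basis vector. Everywhere, $\|\nabla b_w\|\le1$ and $\|\nabla^2b_w\|\le n/4$, and $\nabla^2b_w$ is $(n/2)$-Lipschitz.

For $z=(z_1,\dots,z_n)$ with $z_l\in\{\pm p^{-1/2}\}^p$, let $\mathcal D(z)$ be the dataset with losses $\frac12\|\theta-3\mathbf e_1-z_l\|^2$. Let $\mathcal D(z;j,f)$ be the same dataset with a function $f$ added to the $j$th loss. Put
\[
w(z)=\alpha\sum_l(3\mathbf e_1+z_l),\qquad\text{so that}\quad1\le\|w(z)\|\le2.
\]
Both $\mathcal D(z)$ and $\mathcal D(z;j,b_{w(z)})$ belong to $\mathcal C$. Assumptions \ref{a1} and \ref{a3} follow from the bounds on the bump. The full-data GD map is $\theta\mapsto\theta/2+w(z)$, plus a term of norm at most $\alpha$. The iterates thus have norm at most $5$, and Assumption~\ref{a2} holds with $\eta=10$.

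\textbf{Step 2: two runs with different targets.} Draw $z$ uniformly. Independently, draw a uniform ordered pair $(i,j)$ of distinct indices. Obtain $z'$ from $z$ by replacing $z_i$ with a fresh copy $z_i'$, and write $w=w(z)$ and $w'=w(z')$. Let run A be the method applied to $\mathcal D(z)$, and let run B be the method applied to $\mathcal D(z';j,b_{w'})$.

The bump vanishes near $0$. Both datasets therefore have the same first leave-$i$-out iterate, $w'-\alpha(3\mathbf e_1+z_i')$, which lies within $4\alpha\le\rho/2$ of $w'$. Their second leave-$i$-out iterates are consequently at distance exactly
\[
s=\alpha\kappa n\rho^2=\frac{\kappa d^2}{8n^2}.
\]
Let $O$ be the open ball of radius $s/2$ around the target of run A. The index $i$ is uniform on $[n]$ given $z$, and uniform on $[n]\setminus\{j\}$ given $(z',j)$. By Markov's inequality,
\begin{equation}\label{eq:acc}
\PP(\check\theta^{A}_{-i}\notin O)\le\frac{2\epsilon}s,\qquad\PP(\check\theta^{B}_{-i}\in O)\le\frac n{n-1}\cdot\frac{2\epsilon}s\le\frac{3\epsilon}s.
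\end{equation}

\textbf{Step 3: a hyperplane separates their queries.} Define $\Lambda(\theta)=\langle\theta-w',z_i\rangle/\alpha$. Call a query \emph{relevant} if it is made to loss $j$ at a point of $B(w',\rho)$. Let $F_A$ be the event that run A makes a relevant query with $\Lambda<1/2$. Let $F_B$ be the event that run B makes a relevant query with $\Lambda>1/4$.

The vector $z_i$ is independent of $(z',i,j)$ and of run B. A relevant query has $\|\theta-w'\|/\alpha\le d$. Hoeffding's inequality and property (b) give, for small $c_0$,
\[
\PP(F_B)\le Ke^{-p/(32d^2)}\le0.01.
\]

For run A, let $G$ be the event that every $v$ with $\|v\|\le2d$ has $\langle v,z_l\rangle<-1/4$ for fewer than $m=\lceil n/(32k)\rceil$ indices $l$. If $G$ fails, some set $I$ of size $m$ has $\|\sum_{l\in I}z_l\|>m/(8d)$. A sum $S$ of $m$ independent signs satisfies $\E e^{S^2/(4m)}\le\sqrt2$, by comparison with a Gaussian. For fixed $I$, we therefore have $\E\exp\{p\|\sum_{l\in I}z_l\|^2/(4m)\}\le2^{p/2}$. A union bound over $I$ gives
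\[
\PP(G^c)\le\exp\Big\{m\log(32ek)+\frac p2-\frac{pm}{256d^2}\Big\}.
\]
We have $p/d^2\ge\log(2k)/c_0$ and $m/d^2\ge1/(32c_0)$. For small $c_0$, each positive term in the exponent is thus at most a third of $pm/(256d^2)$, and $\PP(G^c)\le0.01$. Also $\PP(\langle z_i',z_i\rangle>1/4)\le e^{-p/32}\le0.01$.

For a relevant query $\theta$ of run A, put $v=(\theta-w)/\alpha$. Since $w-w'=\alpha(z_i-z_i')$,
\[
\|v\|\le d+2\le2d,\qquad\Lambda(\theta)=\langle v,z_i\rangle+1-\langle z_i',z_i\rangle.
\]
If $\Lambda(\theta)<1/2$ and $\langle z_i',z_i\rangle\le1/4$, then $\langle v,z_i\rangle<-1/4$. On $G$, a single query is addressed to loss $j$ and satisfies both $\|v\|\le2d$ and $\langle v,z_i\rangle<-1/4$ for at most $m-1$ pairs $(i,j)$. The pair $(i,j)$ is independent of $z$ and of run A. Hence
\[
\PP(F_A)\le0.02+\frac{nk(m-1)}{n(n-1)}\le0.02+\frac n{32(n-1)}\le0.06.
\]

\textbf{Step 4: a hybrid loss.} Let $\zeta$ be smooth, equal to $1$ on $(-\infty,0.3]$ and to $0$ on $[0.4,\infty)$. Put $f(\theta)=b_{w'}(\theta)\,\zeta(\Lambda(\theta))$.

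Outside $F_A$, the function $f$ vanishes near every point at which run A queries loss $j$. With the same internal randomness, the method applied to $\mathcal D(z;j,f)$ then reproduces run A query by query. Outside $F_B$, the function $f$ equals $b_{w'}$ near every point at which run B queries loss $j$. The method applied to $\mathcal D(z';j,f)$ then reproduces run B.

Given $(z,z',i,j)$, the set $O$ is fixed, and $\mathcal D(z;j,f)$ and $\mathcal D(z';j,f)$ are fixed smooth datasets that differ only in the $i$th loss. By property (a), the probabilities of $\{\check\theta_{-i}\in O\}$ under these two datasets differ by at most $1/2$. Averaging and using \eqref{eq:acc}, we obtain
\[
\Big(1-\frac{2\epsilon}s-0.06\Big)-\Big(\frac{3\epsilon}s+0.01\Big)\le\frac12.
\]
Thus $\epsilon\ge s/12=\kappa d^2/(96n^2)$, as claimed.
\end{proof}

\end{document}
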